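\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Fairness Uncertainty Quantification:\\ A Short Proof that the Online Bootstrap Works}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roy and Mohapatra proposed an online multiplier bootstrap for the unfairness of a linear classifier trained by stochastic dual averaging or stochastic gradient descent. Their consistency proof rests on finite-time identification of the active constraint and on the Polyak--Juditsky theory of linear recursions. We give a short, self-contained proof that uses neither. One descent inequality and one summation by parts treat both algorithms, with or without bootstrap weights, under second moment assumptions. One further paragraph covers an active constraint with zero Lagrange multiplier, which the earlier proof excludes. The printed theorem needs corrected covariance formulas and a few hypotheses that it leaves unstated. We supply these, and show by examples that it is false without them.
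\end{abstract}

\section{Introduction}
A classifier trained on a data stream is a random object, and so is any measure of its unfairness. Roy and Mohapatra \cite{RM} quantify this randomness for the Disparate Impact (DI) and Disparate Mistreatment (DM) criteria of \cite{Zafar}. They run randomly reweighted copies of the training algorithm next to the original. Their main result \cite[Theorem 5.1]{RM} says that the copies reproduce the sampling distribution of the learned parameter and of its unfairness.

Much of that proof is imported. For DI it uses three results of Duchi and Ruan \cite{DR}: almost sure convergence of dual averaging, identification of the active constraint in finite time, and an extension of the analysis of linear recursions in \cite{PJ}. For DM it quotes \cite{FXY}, which also rests on \cite{PJ}. This suggests a question.
\begin{quote}
\textit{Can the bootstrap be justified directly from the update rule, without identifying the active constraint and without solving a linear recursion?}
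\end{quote}

\textbf{Problem Setup} The DI-aware classifier minimizes a strongly convex risk over a slab by Stochastic Dual Averaging (SDA). The DM-aware classifier minimizes a penalized risk by Stochastic Gradient Descent (SGD). Both report the average of their iterates. A bootstrap copy multiplies each stochastic gradient by an independent weight of mean one and variance one.

\textbf{Our Contributions} The answer is yes. Near the optimum, the usual potential for dual averaging is \emph{equal} to half the squared error, however far the unprojected iterate has left the slab. The elementary mean-square analysis of SGD therefore applies to SDA. The same inequality bounds the accumulated distance to the active face, which is all that an average requires. In summary:
\begin{enumerate}[label=(\alph*)]
\item We prove one linear expansion for SDA, SGD and their bootstrap copies, using only textbook probability (Theorem~\ref{th:lin}).
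\item We deduce all three parts of the bootstrap theorem, both conditionally on the data and unconditionally (Theorem~\ref{th:boot}). Remark~\ref{rm:statement} lists the corrections that the printed statement requires.
\item We allow any position of the optimum. The proof in \cite{RM} takes the fairness constraint to be active with a positive multiplier.
\end{enumerate}
Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:not} fixes notation. Sections~\ref{sec:asymp} and~\ref{sec:boot} state the two theorems. Section~\ref{sec:ex} contains the examples and Section~\ref{sec:disc} discusses limitations. Complete proofs are in Appendix~\ref{app}.

\section{Related Work}\label{sec:rel}
\textbf{Inference for SGD} Asymptotic normality of averaged SGD is proved in \cite{PJ} through estimates on products of the matrices $I-\eta_kH$. The online bootstrap is due to \cite{FXY}, and \cite{Shesh} gives finite-sample rates under stronger noise assumptions. The summation by parts that replaces the matrix products below is the device used by Bach and Moulines \cite{BM} for unconstrained SGD. Our induction for the mean-square error is a case of Chung's lemma \cite{Chung}.

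\textbf{Inference under constraints} Dual averaging is due to Nesterov \cite{Nes}, and the analysis closest to ours is \cite{DR}. Our potential is the Fenchel coupling of \cite{MS}. Its use to prove almost sure convergence is standard \cite{DR,ZCL}. To obtain normality, both \cite{DR} and \cite{ZCL} go on to prove finite-time identification under strict complementarity, and then study a linear recursion on the active face. We obtain the rates we need from the potential itself.

Davis, Drusvyatskiy and Jiang \cite{DDJ} treat a different algorithm, projected SGD, on much more general sets. The idea that closeness to the active set can replace identification appears there. Their argument uses strict complementarity and applies the method of \cite{PJ} to a shadow sequence. Our treatment of a zero multiplier compares the iterate with the tail of the noise series, in the spirit of nonconvergence proofs such as \cite{Pem}. We know of no earlier treatment of that case for SDA.

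\textbf{Inference for fairness} Confidence intervals for the DI of a fixed classifier appear in \cite{Besse}. The formulations and the bootstrap procedure studied here are those of \cite{RM}. See \cite{Shi} for recent work on online plug-in inference with several groups.

\section{Notations and Problem}\label{sec:not}
An observation consists of features $x\in\R^d$, a sensitive attribute $z\in\{0,1\}$ and a label $y\in\{-1,1\}$. Any feature map is absorbed into $x$. The classifier with parameter $\theta$ predicts $1$ when $\theta^\top x>0$. We write $W=(x,y)$, $L(\theta,W)$ for the loss, and $l(\theta)=\E L(\theta,W)$. Norms are Euclidean, and $\dagger$ denotes the Moore--Penrose inverse.

\begin{definition}[Disparate Impact]
$\phi_{DI}(\theta)=|p_0(\theta)-p_1(\theta)|$, where $p_i(\theta)=\PP(\theta^\top x>0\mid z=i)$.
\end{definition}
\begin{definition}[Disparate Mistreatment]
$\phi_{DM}(\theta)$ is given by the same formula with $p_i(\theta)=\PP(\theta^\top x>0\mid z=i,\ y=-1)$.
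\end{definition}
The conditioning events have positive probability. We write $\phi$ for either measure. Its estimate $\hat\phi$ replaces each $p_i$ by the corresponding proportion (zero for an empty group) in a held-out i.i.d.\ sample of size $N$, independent of everything else.

\section{Asymptotics of Fairness-aware Training}\label{sec:asymp}
Both training problems minimize a function $f$ over a set
\[
\Theta=\{\theta:|\tilde x^\top\theta|\le\epsilon\},\qquad \epsilon>0,
\]
using a stochastic gradient $G(\theta,W)$. The choice $\tilde x=0$ gives $\Theta=\R^d$. Let $\theta^*$ be the minimizer and $\Pi$ the Euclidean projection onto $\Theta$. From a fixed $u_1\in\R^d$, consider
\begin{equation}\label{eq:rec}
\theta_k=\Pi u_k,\qquad u_{k+1}=u_k-\eta_kV_kG(\theta_k,W_k),\qquad \bar\theta_n=\frac1n\sum_{k=1}^n\theta_k,
\end{equation}
where $\eta_k=k^{-a}$ and $1/2<a<1$. Training corresponds to the weights $V_k\equiv1$.

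\begin{assumption}\label{as:1}
For some $\mu>0$ and all $\theta\in\Theta$,
$\ip{\nabla f(\theta)-\nabla f(\theta^*)}{\theta-\theta^*}\ge\mu\norm{\theta-\theta^*}^2$.
\end{assumption}
\begin{assumption}\label{as:2}
The Hessian $H=\nabla^2f(\theta^*)$ exists. For some $L_H,\delta>0$ and all $\theta\in\Theta$ with $\norm{\theta-\theta^*}\le\delta$,
\[
\norm{\nabla f(\theta)-\nabla f(\theta^*)-H(\theta-\theta^*)}\le L_H\norm{\theta-\theta^*}^2 .
\]
\end{assumption}
\begin{assumption}\label{as:3}
The $W_k$ are i.i.d.\ and $\Sigma=\operatorname{Cov}G(\theta^*,W)$ is finite. For some $L_E$ and all $\theta\in\Theta$,
\[
\E G(\theta,W)=\nabla f(\theta),\qquad \E\norm{G(\theta,W)-G(\theta^*,W)}^2\le L_E\norm{\theta-\theta^*}^2 .
\]
\end{assumption}
These follow from Assumptions 4.1--4.5 of \cite{RM} for the loss being minimized.\footnote{The Taylor bound is printed there with $\nabla^2f(\theta)$ in place of $H$. That version implies ours. For $h(t)=\nabla f(\theta^*+t\Delta)-\nabla f(\theta^*)$ it gives $\norm{(h(t)/t)'}\le L_H\norm{\Delta}^2$ on $(0,1]$, so $\norm{h(1)-h'(0)}\le L_H\norm{\Delta}^2$.} In particular, Assumption~\ref{as:1} is weaker than strong convexity.

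\subsection{Disparate Impact}
Let $\mathcal D'$ be a fixed auxiliary sample and $\bar z$ the mean of its sensitive attributes. Take
\[
f=l,\qquad G=\nabla L,\qquad \tilde x=\frac1{|\mathcal D'|}\sum_{i\in\mathcal D'}(z_i-\bar z)x_i .
\]
Then \eqref{eq:rec} is the SDA method of \cite[Algorithm 1]{RM}, with $u_k$ the negative of the dual iterate.

\subsection{Disparate Mistreatment}
Let $\mathcal D'_-$ consist of the points of $\mathcal D'$ with label $-1$, and let $R_2\ge0$. Take $\tilde x=0$ and
\[
f=l+R_2\gamma,\qquad G=\nabla L+R_2\nabla\gamma,\qquad
\gamma(\theta)=\Big(\frac1{|\mathcal D'_-|}\sum_{i\in\mathcal D'_-}(z_i-\bar z)\min(0,y_ix_i^\top\theta)\Big)^2 .
\]
As in \cite{RM}, one may smooth $\min(0,\cdot)$ or assign it derivative zero at the origin. Now \eqref{eq:rec} is SGD. Its index is shifted by one from that of \cite{RM}, which changes the average of a convergent trajectory by $O(1/n)$.

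\subsection{A Common Expansion}
Let $\nu$ be the outward unit normal of $\Theta$ at $\theta^*$ if $\theta^*$ is a boundary point, and let $\nu=0$ otherwise. Optimality gives $\nabla f(\theta^*)=-\lambda\nu$ for some $\lambda\ge0$. Define
\[
P=I-\nu\nu^\top,\qquad J=(PHP)^\dagger,\qquad X_k=-JG(\theta^*,W_k),\qquad \Gamma=J\Sigma J .
\]
For every vector $w$, one of $\pm w$ is a feasible direction at $\theta^*$. Assumptions~\ref{as:1} and~\ref{as:2} therefore give $H\succeq\mu I$, and so
\begin{equation}\label{eq:J}
J\nu=0,\qquad JHP=P .
\end{equation}
In particular, the $X_k$ are i.i.d.\ with mean zero and covariance $\Gamma$.

\begin{theorem}\label{th:lin}
Suppose Assumptions~\ref{as:1}--\ref{as:3} hold. Let the $V_k$ be i.i.d.\ and independent of the data, with $\E V_k=1$ and $\E V_k^2<\infty$. Then the iterates \eqref{eq:rec} satisfy $\theta_k\to\theta^*$ almost surely, and
\[
\sqrt n\,(\bar\theta_n-\theta^*)=\frac1{\sqrt n}\sum_{k=1}^nV_kX_k+o_P(1).
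\]
In particular, for $V_k\equiv1$ the left side converges in distribution to $\mathcal N(0,\Gamma)$.
\end{theorem}
Appendix~\ref{pf:lin} proves this theorem.

\section{Methodology: The Online Bootstrap}\label{sec:boot}
Let $\bar\theta_n$ now denote the training average. The procedure has two stages.
\begin{enumerate}
\item For $b=1,\dots,B$, run \eqref{eq:rec} on the training stream with weights $V_k^b$, and call the average $\bar\theta_n^b$. The weights are i.i.d., independent of the data, and have mean and variance one. They may be negative.
\item Report the $\alpha/2$ and $1-\alpha/2$ quantiles of the values $\hat\phi(\bar\theta_n^b)$.
\end{enumerate}
Write $\PP^*$ for probability conditional on the training stream and the held-out sample.

\begin{theorem}\label{th:boot}
Suppose Assumptions~\ref{as:1}--\ref{as:3} hold, for DI or for DM, and fix $b$. Then $\bar\theta_n$ and $\bar\theta_n^b$ converge to $\theta^*$ almost surely, and the following hold.
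\begin{enumerate}
\item The law of $\sqrt n(\bar\theta_n^b-\bar\theta_n)$ under $\PP^*$ converges weakly to $\mathcal N(0,\Gamma)$, in probability.
\item If every diagonal entry of $\Gamma$ is positive, then
\[
\sup_{q\in\R^d}\Big|\PP^*\big(\sqrt n(\bar\theta_n^b-\bar\theta_n)\le q\big)-\PP\big(\sqrt n(\bar\theta_n-\theta^*)\le q\big)\Big|\overset{P}{\to}0 .
\]
\item If $\phi$ is differentiable at $\theta^*$, $\sigma^2:=\nabla\phi(\theta^*)^\top\Gamma\nabla\phi(\theta^*)>0$, and $N/n\to\infty$, then
\[
\sup_{c\in\R}\Big|\PP^*\big(\sqrt n(\hat\phi(\bar\theta_n^b)-\phi(\bar\theta_n))\le c\big)-\PP\big(\sqrt n(\phi(\bar\theta_n)-\phi(\theta^*))\le c\big)\Big|\overset{P}{\to}0 .
\]
\end{enumerate}
All three statements also hold with $\PP$ in place of $\PP^*$.
\end{theorem}

\begin{remark}[On the statement]\label{rm:statement}
Read literally, \cite[Theorem 5.1]{RM} is false. Theorem~\ref{th:boot} makes four corrections, each justified by an example in Section~\ref{sec:ex}.
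\begin{enumerate}[label=(\roman*)]
\item \emph{DI covariance.} The printed formula has $PH^{-1}P$ where $J$ is needed. The proof in \cite{RM} reaches $J\Sigma J$ and then equates these two matrices. The correct matrix also appears in \cite[(1.6)]{DDJ}. For an interior optimum, $P$ must be the identity.
\item \emph{DM penalty.} The proof in \cite{RM} takes the penalized problem to be smooth and strongly convex and applies \cite{FXY} to it. Accordingly, our assumptions, the Hessian $H$ and the reweighted gradient all refer to the penalized loss. The printed bootstrap update omits the penalty, and the printed covariance differs from $\Gamma=H^{-1}\Sigma H^{-1}$.
\item \emph{Continuous limits.} The variance conditions in parts 2 and 3 say that the limiting distribution functions are continuous. They allow $\Gamma$ to be singular.
\item \emph{The fairness measure.} The proof in \cite{RM} uses differentiability of $\phi$ and sends $N\to\infty$ for fixed $n$. We state both requirements. Since we allow every sequence with $N/n\to\infty$, that iterated limit is covered.
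\end{enumerate}
\end{remark}

\textbf{Proof Outline:} Put $\Delta_k=\theta_k-\theta^*$. A descent inequality shows that $\Delta_k\to0$, and that $\Delta_k$ has mean square $O(\eta_k)$ on an event of probability close to one. Linearizing the gradient and multiplying by $J$ writes $\Delta_k-V_kX_k$ as a sum of four errors. One is handled by summation by parts, one is quadratic in $\Delta_k$, and one is a small martingale difference. The last is proportional to the distance from $\theta_k$ to the active face, which appears in the descent inequality with coefficient $\lambda$. Each error sums to $o_P(\sqrt n)$, giving Theorem~\ref{th:lin}. Subtracting the expansions for the weights $V_k^b$ and $1$ leaves a sum of conditionally independent terms, which gives Theorem~\ref{th:boot}.

\section{Examples}\label{sec:ex}
These examples explain Remark~\ref{rm:statement}. The proofs do not use them.

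\subsection{Disparate Impact}
Let $H=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, $L(\theta,W)=\frac12(\theta-x)^\top H(\theta-x)$ and $\operatorname{Cov}x=H^{-2}$, so that $\Sigma=I$. Take $\tilde x=(0,1)^\top$. If $\E x\notin\Theta$, then $J=\operatorname{diag}(1/2,0)$, whereas $PH^{-1}P=\operatorname{diag}(2/3,0)$. The first coordinate has limiting variance $1/4$, and the printed formula gives $4/9$. If $\E x$ is interior to $\Theta$, the limiting covariance is $H^{-2}$, whereas the printed one is singular.

\subsection{Disparate Mistreatment}
Let $\mathcal D'$ consist of two points $x_1,x_2$ with label $-1$ and different sensitive attributes, and let $R_2=16$. The penalty is $((x_1^\top\theta)_+-(x_2^\top\theta)_+)^2$.

First take $d=1$, $x_1=1$, $x_2=-1$ and $L=\frac12(\theta-x)^2$, where $x$ has mean $3$ and variance $1$. The penalty is $\theta^2$, so $\theta^*=1$ and $\Gamma=1/9$. The printed covariance, evaluated at $\theta^*$, is $5$. Bootstrap copies that omit the penalty converge to $3$.

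Next take $d=2$, let $x_1,x_2$ be the standard basis, and let $L=\frac12\norm{\theta-(3,-1)}^2$. The gradient of $f$ vanishes at $(7/5,3/5)$, so SGD started there never moves. Yet $f(7/5,3/5)=16/5>3=f(1,-1)$. Assumptions on the unpenalized loss alone thus do not even give consistency.

\subsection{Degenerate Limits}
Let $\Theta=[-1,1]$, $L=\frac12(\theta-2)^2$ and $u_1=0$, with weights uniform on $\{0,2\}$. Then $\theta_k=\theta^*=1$ for $k\ge2$, so $\sqrt n(\bar\theta_n-\theta^*)=-n^{-1/2}$. If $V_1^b=2$, then $\bar\theta_n^b=\bar\theta_n$. The two probabilities in part 2 therefore differ by at least $1/2$ at $q=-n^{-1/2}$.

Here $\phi$ and $\hat\phi$ are constant on $\theta>0$. Suppose $0<p_0(1)<p_1(1)<1$. At $c=0$, the second probability in part 3 equals $1$ for $n\ge2$. The mean of the first tends to $1/2$, by the central limit theorem for the held-out sample.

\subsection{The Fairness Measure}
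Suppose $\psi=p_0-p_1$ vanishes at $\theta^*$ and is differentiable there, with $\nabla\psi(\theta^*)^\top\Gamma\nabla\psi(\theta^*)>0$. Then $\phi=|\psi|$ is not differentiable at $\theta^*$. By Theorem~\ref{th:lin}, when $N/n\to\infty$ the two statistics in part 3 have unconditional limits $|Z+Z'|-|Z|$ and $|Z|$, with $Z,Z'$ i.i.d.\ centered normal. Their distribution functions differ at $0$.

Finally, suppose $\phi$ is differentiable at $\theta^*$ and $\sigma>0$, but $N$ is fixed. Then $\hat\phi$ takes finitely many values, all rational. If $\phi(\theta^*)$ is irrational, the first statistic diverges in absolute value, while the second has a normal limit.

\section{Discussion and Future Work}\label{sec:disc}
The bootstrap theorem of Roy and Mohapatra follows from a local mean-square bound and a bound on the accumulated distance to the active face. Two limitations remain. The result is pointwise in the data distribution: $\Gamma$ can jump when $\theta^*$ reaches the boundary, and we claim no uniformity near that transition. Also, the DM penalty can create spurious local minima, which Assumption~\ref{as:1} excludes. Inference near the transition, and inference conditional on the local minimum reached, are natural next problems.

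\appendix
\section{Appendix}\label{app}
Besides the strong law, the Lindeberg central limit theorem and Slutsky's lemma, we use the following textbook facts \cite{Wil,vdV}.
\begin{itemize}
\item A nonnegative supermartingale converges almost surely to a finite limit. An $L^2$-bounded martingale converges almost surely and in $L^2$.
\item (L\'evy) If $(\F_k)$ is a filtration and $S\in\sigma(\bigcup_k\F_k)$, then $\PP(S\mid\F_k)\to\one_S$ in $L^2$.
\item (P\'olya) Weak convergence in $\R^d$ to a law with a continuous distribution function implies uniform convergence of the distribution functions.
\end{itemize}

\subsection{Proof of Theorem~\ref{th:lin}}\label{pf:lin}
Write
\[
\Delta_k=\theta_k-\theta^*,\qquad g_k=V_kG(\theta_k,W_k),\qquad s_k=-\nu^\top\Delta_k\ge0 .
\]
Thus $s_k$ is the distance from $\theta_k$ to the active face, or zero if there is none. Let $\E_k$ denote expectation given $\F_k=\sigma(W_j,V_j:j<k)$. Constants $C$ may change from line to line but do not depend on $k$ or $n$. By Assumption~\ref{as:3},
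\begin{equation}\label{eq:mom}
\E_kg_k=\nabla f(\theta_k),\qquad \E_k\norm{g_k}^2\le C(1+\norm{\Delta_k}^2),
\end{equation}
so all iterates are square integrable by induction.

Shrink $\delta$ so that the closed $\delta$-ball around $\theta^*$ misses every face of $\Theta$ not containing $\theta^*$. The projection either fixes a point or moves it perpendicularly onto a face. Hence
\begin{equation}\label{eq:geom}
\norm{\Delta_k}\le\delta\quad\Longrightarrow\quad u_k=\theta_k+r_k\nu\ \text{ for some } r_k\ge0 \text{ with } r_ks_k=0 .
\end{equation}

\paragraph{Step 1: the descent inequality.} Define
\[
\Phi(u)=\tfrac12\norm{u-\theta^*}^2-\tfrac12\norm{u-\Pi u}^2=\tfrac12\norm{\Pi u-\theta^*}^2+\ip{u-\Pi u}{\Pi u-\theta^*},
\]
and let $\Phi_k=\Phi(u_k)$. The inner product is nonnegative because $\Theta$ is convex. Together with \eqref{eq:geom}, this gives
\begin{equation}\label{eq:key}
\Phi_k\ge\tfrac12\norm{\Delta_k}^2,\qquad\text{with equality if }\norm{\Delta_k}\le\delta .
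\end{equation}
The gradient $\nabla\Phi(u)=\Pi u-\theta^*$ is $1$-Lipschitz, so
$\Phi_{k+1}\le\Phi_k-\eta_k\ip{g_k}{\Delta_k}+\frac12\eta_k^2\norm{g_k}^2$.
Assumption~\ref{as:1} gives $\ip{\nabla f(\theta_k)}{\Delta_k}\ge\mu\norm{\Delta_k}^2+\lambda s_k$. By \eqref{eq:mom} and $\eta_k\to0$, there is a deterministic $k_0$ such that
\begin{equation}\label{eq:descent}
\E_k\Phi_{k+1}\le\Phi_k-\tfrac\mu2\eta_k\norm{\Delta_k}^2-\lambda\eta_ks_k+C\eta_k^2\qquad(k\ge k_0).
\end{equation}
Therefore
\[
\Phi_k+\frac\mu2\sum_{k_0\le j<k}\eta_j\norm{\Delta_j}^2+C\sum_{j\ge k}\eta_j^2
\]
is a nonnegative supermartingale. It follows that, almost surely, $\sum_j\eta_j\norm{\Delta_j}^2<\infty$ and $\Phi_k$ converges. Since $\sum_j\eta_j=\infty$, a subsequence of $\Delta_k$ tends to $0$. By \eqref{eq:key}, the limit of $\Phi_k$ is then $0$, and $\Delta_k\to0$ almost surely.

Fix $m\ge k_0$, and for $k\ge m$ set
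\[
A_k=\{\norm{\Delta_j}\le\delta\text{ for }m\le j\le k\}\in\F_k,\qquad A=\bigcap_{k\ge m}A_k,\qquad e_k=\E[\one_{A_k}\norm{\Delta_k}^2].
\]
We have $\PP(A)\to1$ as $m\to\infty$, and finitely many terms do not affect the expansion. So it suffices to prove, for each fixed $m$, that
\begin{equation}\label{eq:goal}
\one_A\sum_{k=m}^n(\Delta_k-V_kX_k)=o_P(\sqrt n).
\end{equation}
From now on, constants may depend on $m$.

Multiply \eqref{eq:descent} by $2\cdot\one_{A_k}$ and take expectations. Using \eqref{eq:key} and $A_{k+1}\subseteq A_k$, we get
\begin{equation}\label{eq:scalar}
e_{k+1}+2\lambda\eta_k\E[\one_{A_k}s_k]\le(1-\mu\eta_k)e_k+C\eta_k^2 .
\end{equation}
Since $a<1$, all large $k$ satisfy $\mu\eta_k\le1$ and $\eta_k-\frac\mu2\eta_k^2\le\eta_{k+1}$. For such $k$ and any $K\ge2C/\mu$, the bound $e_k\le K\eta_k$ implies $e_{k+1}\le K(\eta_k-\frac\mu2\eta_k^2)\le K\eta_{k+1}$. Taking $K$ large enough to start the induction gives
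\begin{equation}\label{eq:rate}
e_k\le Ck^{-a},\qquad\text{and hence}\qquad \E[\one_A\norm{\Delta_k}]\le Ck^{-a/2}.
\end{equation}

\paragraph{Step 2: summation by parts.} Write $g_k=V_kG(\theta^*,W_k)+H\Delta_k+\rho_k+\zeta_k$, where
\begin{align*}
\rho_k&=\nabla f(\theta_k)-\nabla f(\theta^*)-H\Delta_k,\\
\zeta_k&=V_k\big(G(\theta_k,W_k)-G(\theta^*,W_k)\big)-\big(\nabla f(\theta_k)-\nabla f(\theta^*)\big).
\end{align*}
Multiply by $J$, and use \eqref{eq:J} and $\Delta_k=P\Delta_k-s_k\nu$. This yields
\begin{equation}\label{eq:four}
\Delta_k-V_kX_k=Jg_k-J\rho_k-J\zeta_k-s_k(I-JH)\nu .
\end{equation}

On $A$ we have $Ju_k=J\theta_k$ for $k\ge m$, by \eqref{eq:geom}. Thus $Jg_k=k^aJ(\Delta_k-\Delta_{k+1})$, and
\[
\sum_{k=m}^nJg_k=J\Big(m^a\Delta_m-n^a\Delta_{n+1}+\sum_{k=m+1}^n\big(k^a-(k-1)^a\big)\Delta_k\Big).
\]
Next, $\norm{\rho_k}\le L_H\norm{\Delta_k}^2$ on $A$. Finally, the $\one_{A_k}\zeta_k$ are martingale differences that agree with $\zeta_k$ on $A$, and their second moments are at most $Ce_k$ by Assumption~\ref{as:3}. So \eqref{eq:rate} gives
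\begin{gather*}
\E\Big[\one_A\Big\|\sum_{k=m}^nJg_k\Big\|\Big]=O(n^{a/2}),\qquad
\E\Big[\one_A\sum_{k=m}^n\norm{\rho_k}\Big]=O(n^{1-a}),\\
\E\Big[\one_A\Big\|\sum_{k=m}^n\zeta_k\Big\|\Big]\le\Big(C\sum_{k=m}^ne_k\Big)^{1/2}=O(n^{(1-a)/2}).
\end{gather*}
All three bounds are $o(\sqrt n)$, because $1/2<a<1$.

\paragraph{Step 3: the distance to the face.} By \eqref{eq:four}, it remains to show that $\one_A\sum_{k=m}^ns_k=o_P(\sqrt n)$. Let $S=A\cap\{s_k>0\text{ infinitely often}\}$. On $A\setminus S$ the sum stays bounded. On $S$ it is enough to prove
\begin{equation}\label{eq:tail}
\sum_{j\ge k}\eta_j\E[\one_Ss_j]=o(k^{1/2-a}).
\end{equation}
Indeed, \eqref{eq:tail} gives $\sum_{k\le j<2k}\E[\one_Ss_j]=o(\sqrt k)$. Adding these blocks over $k=2^im\le n$ gives $\sum_{j=m}^n\E[\one_Ss_j]=o(\sqrt n)$.

If $\nu=0$, then \eqref{eq:tail} is trivial. If $\lambda>0$, summing \eqref{eq:scalar} bounds its left side by
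\[
\frac1{2\lambda}\Big(e_k+C\sum_{j\ge k}\eta_j^2\Big)=O(k^{1-2a})=o(k^{1/2-a}).
\]
This completes the proof in all the cases treated in \cite{RM}.

\paragraph{Step 4: an active constraint with $\lambda=0$.} Now $g_j=H\Delta_j+\rho_j+\xi_j$, where $\xi_j=g_j-\E_jg_j$. Put $v=H^{-1}\nu$, so that $v^\top H\Delta_j=-s_j$ and $v^\top\nu>0$. For $k\ge m$ let
\[
M_k=\sum_{j\ge k}\eta_j\one_{A_j}v^\top\xi_j .
\]
By \eqref{eq:mom}, this martingale series converges almost surely and in $L^2$, with $\E_kM_k=0$ and $\E M_k^2\le Ck^{1-2a}$.

On $S$, take any $t>k$ with $s_t>0$. Then $r_t=0$ and $r_k\ge0$ in \eqref{eq:geom}, so
\[
v^\top(\Delta_k-\Delta_t)\le v^\top(u_k-u_t)=\sum_{j=k}^{t-1}\eta_j\big(-s_j+v^\top\rho_j+v^\top\xi_j\big).
\]
Let $t\to\infty$ along such times. Since $\Delta_t\to0$, almost surely on $S$ we have
\[
\sum_{j\ge k}\eta_js_j\le C\norm{\Delta_k}+C\sum_{j\ge k}\eta_j\norm{\Delta_j}^2+M_k .
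\]
Multiply by $\one_S$ and take expectations. By \eqref{eq:rate}, the first two terms contribute $O(k^{-a/2}+k^{1-2a})=o(k^{1/2-a})$. For the third, $\E_kM_k=0$, Cauchy--Schwarz and L\'evy's theorem give
\[
\E[\one_SM_k]=\E\big[(\one_S-\PP(S\mid\F_k))M_k\big]\le Ck^{1/2-a}\,\big\|\one_S-\PP(S\mid\F_k)\big\|_{L^2}=o(k^{1/2-a}).
\]
This proves \eqref{eq:tail}, hence \eqref{eq:goal}, in the remaining case. The last assertion of the theorem follows from the i.i.d.\ central limit theorem. \qed

\subsection{Proof of Theorem~\ref{th:boot}}\label{pf:boot}
Apply Theorem~\ref{th:lin} with the weights $V_k^b$ and with the weights $1$. Both trajectories, and hence both averages, converge to $\theta^*$ almost surely. Both averages equal $\theta^*+O_P(n^{-1/2})$. Subtracting the expansions gives
\begin{equation}\label{eq:diff}
\sqrt n(\bar\theta_n^b-\bar\theta_n)=Z_n+Q_n,\qquad Z_n=\frac1{\sqrt n}\sum_{k=1}^n(V_k^b-1)X_k,\qquad Q_n\overset{P}{\to}0 .
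\end{equation}

\begin{enumerate}[wide=0pt]
\item We use the standard argument for multiplier sums. For almost every data sequence, $n^{-1}\sum_{k\le n}X_kX_k^\top\to\Gamma$, and consequently $\beta_n:=n^{-1/2}\max_{k\le n}\norm{X_k}\to0$. Given such data, the summands of $Z_n$ are independent and centered, and their total covariance tends to $\Gamma$. For each $\tau>0$, their Lindeberg sum is at most
\[
\Big(\frac1n\sum_{k=1}^n\norm{X_k}^2\Big)\,\E^*\big[(V_1^b-1)^2\,\one\{\beta_n|V_1^b-1|>\tau\}\big]\longrightarrow0 .
\]
Thus the law of $Z_n$ under $\PP^*$ tends to $\mathcal N(0,\Gamma)$ almost surely.

Also, $\E^*\min(1,\norm{Q_n})\to0$ in $L^1$. Every subsequence therefore has a further subsequence along which this convergence is almost sure. Along it, Slutsky's lemma shows that the conditional law of $Z_n+Q_n$ tends to $\mathcal N(0,\Gamma)$ almost surely. This proves part 1.

\item Each marginal of $\mathcal N(0,\Gamma)$ has no atoms, so the joint distribution function is continuous. Apply P\'olya's theorem to the conditional laws along the subsequences of part 1, and to the law of $\sqrt n(\bar\theta_n-\theta^*)$. The triangle inequality gives part 2.

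\item Let $N_0,N_1$ be the sizes of the two held-out groups that define $\hat\phi$. Each $N_i/N$ converges in probability to a positive constant. Condition on $\bar\theta_n^b$ and on the group memberships. When $N_i\ge1$, the proportion for group $i$ has mean $p_i(\bar\theta_n^b)$ and variance at most $1/(4N_i)$. By Chebyshev's inequality,
\[
\hat\phi(\bar\theta_n^b)-\phi(\bar\theta_n^b)=O_P(N^{-1/2})=o_P(n^{-1/2}).
\]
Expanding $\phi$ to first order at $\theta^*$ and using \eqref{eq:diff}, we obtain
\begin{align*}
\sqrt n\big(\hat\phi(\bar\theta_n^b)-\phi(\bar\theta_n)\big)&=\nabla\phi(\theta^*)^\top Z_n+o_P(1),\\
\sqrt n\big(\phi(\bar\theta_n)-\phi(\theta^*)\big)&=\nabla\phi(\theta^*)^\top\sqrt n(\bar\theta_n-\theta^*)+o_P(1).
\end{align*}
By the subsequence argument of part 1, the conditional law of the first statistic tends to $\mathcal N(0,\sigma^2)$ in probability. The law of the second has the same limit. Since $\sigma>0$, P\'olya's theorem gives part 3.
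\end{enumerate}
Finally, $\PP(\cdot)=\E\,\PP^*(\cdot)$, so the unconditional statements follow by bounded convergence. \qed

\end{document}
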